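# Sharp eigenvalue decay for multivariate distributions under Wasserstein slicing

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing reconstruction guarantees for the Radon log quantile density transformation assume that the transformed densities have rapidly decaying eigenvalues. We determine the worst-case decay. Consider densities on a convex body in $\mathbb R^p$, $p\ge2$, that are uniformly bounded below and bounded in $C^2$. The variance left after $K$ principal components is $O(K^{-(p+1)/p})$, and it is $O(K^{-(p+1)/q})$ for smooth models with $q\le p$ parameters. Affine densities on a cylinder attain each of these orders, so further smoothness cannot improve them. On a polytope, a smooth model leaves variance at least $cK^{-(p+1)}$ whenever the mass cut off by some hyperplane through a face of codimension two is random. For the truncated normal models on a square that were used to evaluate the method, the $k$-th eigenvalue has exact order $k^{-5/2}$.

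## 1 Introduction

A sample of densities can be analyzed by mapping it into a Hilbert space and applying functional principal component analysis (FPCA). Petersen and Müller [15] introduced the log quantile density transformation for this purpose. Chen and Müller [7], building on [6], apply it to all one-dimensional projections of a multivariate density, which gives the Radon log quantile density (RLQD) transformation. Bayes spaces offer another route [9]. The value of such a representation depends on how many components it needs.

In [7] this is settled by assumption. Their Corollary 1 and Theorem 2 take the eigenvalues to decay exponentially. Their general reconstruction result, Theorem 4, requires

$$\Big(\sum_{k\le K}\lambda_k^{-1}\Big)\Big(\sum_{k>K}\lambda_k\Big)=O(1)\tag{1}$$

along a sequence $K\to\infty$. Spectral assumptions are customary in FPCA theory [17]. Here, however, the process is a specific nonlinear function of a smooth density, and its spectrum can be studied directly. We know of no earlier sharp bounds for it.

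The closest results come from other fields. Corners of a domain produce singularities in its Radon transform [16], and moving singularities slow down linear approximation in transport and wave problems [10, 14]. The sharp average Fourier decay for convex bodies [4] gives their Radon transforms $p/2$ derivatives in the $L^2$ Besov scale. Even if this regularity carried over to the RLQD process, it would bound the unexplained variance only by $K^{-1}$.

We find the exact exponent. Away from its supporting hyperplanes, the Radon transform of every convex body has half a derivative more. A covering by caps lets us use this gain all the way to the boundary. Matching lower bounds arise because passing to quantiles moves the fixed singularities of the domain to random positions. In particular, (1) fails in both simulation models of [7].

## 2 Preliminaries

### 2.1 Slicing and Transformation

Let $f$ be a density on $D\subset\mathbb R^p$. For $\xi\ne0$ and a function $\phi$ on $D$, put

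$$G[\phi](\xi,z)=\int_{D\cap\{\xi\cdot x\le z\}}\phi(x)\,dx,\qquad g[\phi]=\partial_zG[\phi].$$

We omit $[\phi]$ when $\phi=f$. The slice $g(\xi,\cdot)$ has support $[z_-(\xi),z_+(\xi)]$, and $Q(\xi,\cdot)$ denotes the inverse of $G(\xi,\cdot)$. With $\Theta$ the unit sphere, the RLQD transformation is

$$X(\theta,s)=\Psi(f)(\theta,s)=-\log g(\theta,Q(\theta,s))=\log\partial_sQ(\theta,s),\qquad(\theta,s)\in\Theta\times(0,1).$$

Almost every slice of a bounded density on a convex body tends to zero at its endpoints; see also [8]. The lower bound on slices stated in Lemma 2 of [7] therefore does not hold, and we do not use it. Under the assumptions below, $X\in L^2$ and $X-\mathbb EX$ is uniformly bounded (Appendix A.1).

### 2.2 Truncated Representations

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues of $X$. Let $X_K$ be its Karhunen–Loève expansion, including the mean, truncated after $K$ components. The unexplained variance

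$$T_K=\sum_{k>K}\lambda_k=\mathbb E\|X-X_K\|_2^2$$

is the minimum of $\mathbb E\operatorname{dist}(X,V)^2$ over affine subspaces $V$ of dimension at most $K$.

Inverting the transformation in each slice gives the quantile functions

$$Q_K(\theta,s)=z_-(\theta)+\big(z_+(\theta)-z_-(\theta)\big)\frac{\int_0^se^{X_K(\theta,t)}dt}{\int_0^1e^{X_K(\theta,t)}dt}.$$

Their mean squared sliced Wasserstein error is

$$\mathcal W_K=\mathbb E\int_\Theta\int_0^1(Q_K-Q)^2\,ds\,d\theta.$$

## 3 Assumptions for Random Densities

Positive constants $c,C$ may change between lines and never depend on $K$. We write $\asymp$ for two-sided bounds with such constants. The following are assumed throughout.

**(D1)** $D\subset\mathbb R^p$, $p\ge2$, is compact and convex with nonempty interior.

**(F1)** For a constant $M$, the densities satisfy $f\ge1/M$ on $D$ and $\|f\|_{C^2(D)}\le M$.

These follow from the corresponding assumptions of [7]. A *smooth model with $q$ parameters* is a random density $f_u$ such that $u$ has a density bounded above and below on a compact box $U\subset\mathbb R^q$, and $f_u(x)$ is positive and $C^\infty$ on $U\times D$.

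A *ridge* of a polytope is a face $E$ of dimension $p-2$; in the plane it is a vertex. Parametrize the unit vectors orthogonal to $E$ by their angle, as $n(\alpha)$, and define the *ridge masses*

$$S(\alpha)=G\big(n(\alpha),n(\alpha)\cdot x_E\big),\qquad x_E\in E.$$

Call $\alpha$ *regular* if the corresponding hyperplane through $E$ meets the interior of $D$, contains no vertex outside $E$, and is parallel to no facet. The last two requirements exclude finitely many angles. In a smooth model, $S$ is smooth in $(u,\alpha)$ at regular angles, because the polytope cut off has a locally constant combinatorial type and smoothly moving vertices.

**(R1)** For some ridge, some arc $A$ of regular angles and some event $\mathcal E$ of positive probability, $P(\mathcal E,\ |S(\alpha)-s|\le t)\le Ct$ for all $\alpha\in A$, $s\in\mathbb R$ and $t>0$.

**(R2)** The model is smooth and, for some ridge, $\nabla_uS$ and $\partial_\alpha\nabla_uS$ are linearly independent at some interior parameter and regular angle.

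Condition (R1) requires no parametric structure. A smooth model satisfies it whenever some ridge mass is nonconstant in $u$: some $\partial_{u_i}S$ is then bounded away from zero on the product of a small box and a regular arc.

## 4 Asymptotic Decay

The first result needs no assumption on the law of the densities.

**Theorem 1.** *Under (D1) and (F1), for every $K\ge1$ there is an affine subspace $V_K$ of dimension at most $K$, depending only on $D$ and $M$, such that*

$$\sup_f\operatorname{dist}(\Psi(f),V_K)^2\le C(D,M)\,K^{-(p+1)/p}.$$

*Hence $T_K\le CK^{-(p+1)/p}$ for every law on these densities, including empirical laws. For a smooth model with $q$ parameters,*

$$T_K\le CK^{-(p+1)/\min(p,q)}.$$

All of these exponents are attained.

**Theorem 2.** *Let $D=B^{p-1}\times[-1,1]$, where $B^{p-1}$ is the unit ball, and let $1\le q\le p$. Let*

$$f_u(x)=\frac{1+u_1x_1+\dots+u_qx_q}{|D|},$$

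*with $u$ uniform on $[-1/(2p),1/(2p)]^q$. Then $T_K\asymp K^{-(p+1)/q}$.*

Ordinary FPCA of these densities is exact with $q$ components, so the slow decay is created by the transformation. On polytopes it occurs under mild conditions.

**Theorem 3.** *Let $D$ be a polytope and assume (D1) and (F1). Suppose that (R1) holds and $r=1$, or that (R2) holds and $r=2$. Then, for all $K\ge1$,*

$$T_K\ge cK^{-(p+1)/r},\qquad\mathcal W_K\ge cK^{-(p+3)/r}.$$

**Corollary 1.** *Consider a smooth model with $q$ parameters on a polytope.*

*(a) If $q=1$ and some ridge mass is nonconstant, then $\lambda_k\asymp k^{-(p+2)}$.*

*(b) If (R2) holds and $\min(p,q)=2$, then $\lambda_k\asymp k^{-(p+3)/2}$.*

*In both cases the left side of (1) has order $K^2$.*

Fast decay is possible when there are no moving singularities.

**Proposition 1.** *Consider a smooth model with $q$ parameters.*

*(a) If $D$ is a polygon and all ridge masses are constant in $u$, then $T_K=O(K^{-N})$ for every $N$.*

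*(b) If $D$ is a ball and $f_u(x)$ is real analytic near $U\times D$, then $T_K\le C\exp(-cK^{1/q})$.*

Thus, for a smooth one-parameter model on a polygon, the eigenvalues either have order $k^{-4}$ or decay faster than every power. The ridge masses decide which case occurs.

## 5 Illustration

Settings A and B of [7] are truncated normal densities and truncated two-component normal mixtures on $[-2,2]^2$. Both are smooth models. Setting the means to zero, and in Setting B equating the components, gives a subfamily of the following kind.

**Corollary 2.** *Suppose that a smooth model on $[-2,2]^2$ contains, as a smooth subfamily through interior parameters, the densities proportional to $\exp(-x^\top Bx/2)$ for an open set of positive definite matrices $B$. Then*

$$\lambda_k\asymp k^{-5/2},\qquad\mathcal W_K\ge cK^{-5/2}.$$

By Theorem 1, this is the slowest decay that (D1) and (F1) permit in the plane. Leaving a fraction $\varepsilon$ of the transformed variance unexplained takes of order $\varepsilon^{-2/3}$ components. Under exponential decay it would take of order $\log(1/\varepsilon)$.

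## 6 Conclusion and Limitations

The geometry of the support limits dimension reduction through the RLQD transformation, however smooth the densities are. Over convex supports, the best possible guarantee for the unexplained variance is $K^{-(p+1)/p}$.

The results are asymptotic in $K$ and do not preclude a good fit with a few components. The bounds on $\mathcal W_K$ concern the reconstructed slices before regularized back-projection, and we prove no lower bound after that step. For polytopes with $p\ge3$ and $q\ge3$, our upper and lower bounds do not match.

## A Proofs

Put $d=p-1$, $m=p+1$ and $\gamma=(p+1)/2$, and write $x=(x',x_p)$.

Up to permutations and reflections of coordinates, $\Theta$ is covered by the directions of $\xi=(a,1)$, $a\in[-1,1]^d$. Surface measure is comparable to $da$, and using $\xi$ in place of $\xi/|\xi|$ adds the fixed function $\log|\xi|$ to $X$. In such a chart we write $G(a,z)$, $X(a,s)$, and so on. Since $X(-\theta,1-s)=X(\theta,s)$, upper bounds need only be proved for $s\le1/2$.

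### A.1 Proof of Theorem 1

Through Lemma 3, assume that $D$ contains a ball of radius $1/M$ and lies in $B(0,M)$. The function $f$ satisfies the bounds in (F1) but need not integrate to one. Constants are uniform over such $D$ and $f$. Let

$$\Omega_\eta=\{(a,z):a\in[-2,2]^d,\ z_-(a)+\eta\le z\le z_+(a)-\eta\}.$$

Shrinking the inscribed ball towards a minimizer or maximizer of $\xi\cdot x$ shows that each hyperplane in $\Omega_\eta$ contains a point $o$ with $B(o,c\eta)\subset D$. If $x$ is a boundary point on the hyperplane, with outer unit normal $n$, then $n\cdot(x-o)\ge c\eta$ and $x-o\perp\xi$. Consequently, with constants depending on $\eta$,

$$c\le g\le C,\qquad|\xi-(\xi\cdot n)n|\ge c.\tag{2}$$

For two heights $z,z'$ in this range, a homothety of ratio $1-O(|z-z'|)$ centered at the minimizer or maximizer maps the section at $z$ into that at $z'$. Since $\log f$ is Lipschitz, $g(a,z')\ge(1-C|z-z'|)g(a,z)$. Thus $g$ is uniformly Lipschitz in $z$ on $\Omega_\eta$.

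Both the upper bound and Theorem 3 rest on the following identity. Iterating the divergence theorem over faces is a standard device; see [3]. For a facet $F$ with outer normal $n_F$, put

$$\xi_F=\xi-(\xi\cdot n_F)n_F,\qquad b_F=\xi_F/|\xi_F|^2,\qquad b_0=\xi/|\xi|^2.$$

For a ridge $E$, let its two facets have normals $n(\alpha_1),n(\alpha_2)$, with $\alpha_E=\alpha_2-\alpha_1\in(0,\pi)$. Put

$$c_E=h(\alpha_1)-h(\alpha_2),\qquad h(\alpha)=\frac{(b_0\cdot n(\alpha))(\xi\cdot n'(\alpha))}{|\xi|^2-(\xi\cdot n(\alpha))^2}.$$

**Lemma 1.** *Let $D$ be a polytope and $\phi\in C^2(D)$. Let $I$ be an open interval such that $\xi_F\ne0$ for every facet meeting the slab $\{\xi\cdot x\in I\}$. On $I$, the distribution $\partial_z^2g[\phi]$ is the image under $x\mapsto\xi\cdot x$ of*

$$\nu_\xi=(b_0\cdot\nabla)^2\phi\,dx|_D-\sum_F(b_0\cdot n_F)\big((b_0+b_F)\cdot\nabla\phi\big)\mathcal H^{p-1}|_F+\sum_Ec_E\,\phi\,\mathcal H^{p-2}|_E,$$

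*where the sums run over faces meeting the slab.*

*Proof.* For $\varphi\in C_c^\infty(I)$, evaluated at $\xi\cdot x$, the divergence theorem gives

$$\int_D\phi\varphi''=\sum_F(b_0\cdot n_F)\int_F\phi\varphi'-\int_D(b_0\cdot\nabla\phi)\varphi'.$$

Integrate by parts again, along $b_0$ in $D$ and along $b_F$ in $F$. The outer conormals of the two facets at $E$ are $n'(\alpha_1)$ and $-n'(\alpha_2)$, which gives $c_E$. ∎

For a kernel $k$, write $k_\delta=\delta^{-1}k(\cdot/\delta)$. Convolutions are in $z$. The next lemma supplies the extra half derivative.

**Lemma 2.** *Let $k\in C_c^\infty(-1,1)$ have vanishing moments of orders $0,\dots,p$. For $\delta\le\eta/4$,*

$$\|g[\phi]*k_\delta\|_{L^2(\Omega_\eta)}\le C\delta^\gamma\|\phi\|_{C^2}.$$

*Proof.* Normalize $\|\phi\|_{C^2}=1$. By approximation from inside, it suffices to treat polytopes, with uniform constants. Define

$$\mu=dx|_D+\mathcal H^{p-1}|_{\partial D}+\sum_E\alpha_E\mathcal H^{p-2}|_E.$$

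Outer normal segments of length $t$ based at distinct points of $\partial D\cap B(x,t)$ are disjoint and lie in $B(x,2t)$. Comparing volumes gives

$$t\,\mathcal H^{p-1}(\partial D\cap B(x,t))+\frac{t^2}2\sum_E\alpha_E\mathcal H^{p-2}(E\cap B(x,t))\le Ct^p.$$

Hence $\mu$ has bounded mass and $\mu(B(x,t))\le Ct^{p-2}$.

For a complex measure with $|\nu|\le\mu$, it follows that

$$\int|\hat\nu(\zeta)|^2e^{-|\zeta|^2/R^2}d\zeta\le CR^p\iint e^{-R^2|x-y|^2/4}d\mu(x)\,d\mu(y)\le CR^2.\tag{3}$$

Write $k=\chi''$ with $\chi\in C_c^\infty(-1,1)$. The moment conditions give $|\hat\chi(y)|^2\le C|y|^d(1+|y|)^{-3}$. Let $\pi_a\nu$ be the image of $\nu$ under $x\mapsto(a,1)\cdot x$. Use Plancherel's theorem in $z$, the substitution $\zeta=\omega(a,1)$, and then (3) on dyadic shells:

$$\int_{[-2,2]^d}\|\pi_a\nu*\chi_\delta\|_2^2\,da\le C\delta^d\int\frac{|\hat\nu(\zeta)|^2}{(1+\delta|\zeta|)^3}d\zeta\le C\delta^{p-3}.\tag{4}$$

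It remains to allow $\nu$ to depend on $a$. In Lemma 1, replace the reciprocal of $y=|\xi|^2-(\xi\cdot n)^2$ by a smooth function of $y\ge0$ that equals $1/y$ for $y\ge c$, and sum over all faces. By (2), this does not change the identity on $\Omega_{\eta/2}$. The mean value theorem now bounds $c_E$ and each of its $a$-derivatives by $C\alpha_E$. Thus $d\nu_{(a,1)}/d\mu$ has uniformly bounded $a$-derivatives of every order.

Multiplying by a cutoff in $a$ and expanding in a Fourier series gives, on $[-2,2]^d$,

$$\nu_{(a,1)}=\sum_{j\in\mathbb Z^d}e^{ij\cdot a}\nu_j,\qquad|\nu_j|\le C(1+|j|)^{-p}\mu.$$

On $\Omega_\eta$ we have $g[\phi]*k_\delta=\delta^2\pi_a\nu_{(a,1)}*\chi_\delta$. Apply (4) to each term and sum the norms. ∎

**Lemma 3.** *Let $J$ be an interval in $[\varepsilon,\int f-\varepsilon]$. On $[-1,1]^d\times J$ we have $|X|\le C$, and for each $\delta\in(0,1]$ there is a function $X^\delta$ with*

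$$\|X-X^\delta\|_{L^2}\le C\delta^\gamma,\qquad\|X^\delta\|_{H^m}\le C\delta^{\gamma-m}.$$

*For a family $f_u$ satisfying these hypotheses for every $u$, the same holds on $U\times[-1,1]^d\times J$. The constants then also depend on $U$ and on bounds for $\|\partial_u^\beta f_u\|_{C^2}$, $|\beta|\le m+1$.*

*Proof.* We treat a family; for a single function omit $u$. Since $g\le C$, the quantiles with $s\in J$ lie in $\Omega_{4\eta}$ for a fixed $\eta>0$. Hence $|X|\le C$ by (2), and it suffices to consider small $\delta$.

Choose $k\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,p+1$. Put $G_\delta=G*k_\delta$ and $g_\delta=g*k_\delta$. Apply Lemma 2 to $k-k_{1/2}$ and to its primitive, and sum over dyadic scales. This gives

$$\|g-g_\delta\|_{L^2(U\times\Omega_\eta)}+\|G-G_\delta\|_{L^2(U\times\Omega_\eta)}\le C\delta^\gamma.\tag{5}$$

Both differences are also uniformly $O(\delta)$. Thus $g_\delta\ge c$, and $G_\delta$ has an inverse $Q^\delta$ on $J$ whose graph lies in $\Omega_{2\eta}$. Set $X^\delta=-\log g_\delta(Q^\delta)$. As $g$ is Lipschitz and bounded below,

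$$|X-X^\delta|\le C\big(|g-g_\delta|+|G-G_\delta|\big)(Q^\delta).$$

The substitution $s=G_\delta(z)$ and (5) prove the first bound.

For the second, cover the relevant part of $U\times\Omega_{2\eta}$ by boundedly many boxes of fixed size in $U\times\Omega_\eta$. We have

$$\partial_{a_i}G_\delta[\phi]=-\partial_zG_\delta[x_i\phi],\qquad\partial_{u_i}G_\delta[f_u]=G_\delta[\partial_{u_i}f_u].$$

So each derivative of $G_\delta$ of order at most $m+1$ equals $\partial_z^jG_\delta[\phi]$, with $j\le m+1$ and $\|\phi\|_{C^2}\le C$. For $j=m+1$, Lemma 2 with kernel $k^{(m)}$ bounds its $L^2$ norm by $C\delta^{\gamma-m}$. For $j\le1$ it is uniformly bounded. Interpolation in $z$ handles the other $j$. On each box, therefore,

$$\|\nabla G_\delta\|_\infty\le C,\qquad\|\nabla G_\delta\|_{H^m}\le C\delta^{\gamma-m}.$$

Under $s=G_\delta(z)$, the derivative $\partial_s$ becomes $g_\delta^{-1}\partial_z$. For a coordinate $v$ of $(u,a)$, the derivative $\partial_v$ becomes $\partial_v-g_\delta^{-1}(\partial_vG_\delta)\partial_z$. A derivative of $X^\delta$ of order $l\le m$ is thus a sum of bounded multiples of products $\prod_i\partial^{\beta_i}w_i$, where the $w_i$ are components of $\nabla G_\delta$ and $\sum_i|\beta_i|=l$. On a box, the Gagliardo–Nirenberg inequality [13] states that

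$$\|\partial^\beta w\|_{L^{2l/|\beta|}}\le C\|w\|_\infty^{1-|\beta|/l}\|w\|_{H^l}^{|\beta|/l},\qquad1\le|\beta|\le l.$$

By Hölder's inequality, each product has $L^2$ norm at most $C\delta^{\gamma-m}$. ∎

We now fix $D$, let $f$ be a density, and treat the ends of the slices. The next lemma is a form of economic cap covering [1, 2]. We give a direct proof using the logarithmic Laplace transform, in the spirit of [5, 12].

**Lemma 4.** *For some $s_0,t_0\in(0,1/2)$, the set $[-1,1]^d\times(0,s_0]$ is covered by cells depending only on $D$ and $M$, with the following properties.*

*(i) At each level $t=2^{-j}t_0$, $j\ge0$, there are at most $Ct^{-d/2}$ cells.*

*(ii) Each cell is the image of a subset of a fixed box $[-1,1]^d\times[c_1,c_2]$ under an affine map $(\tilde a,\tilde s)\mapsto(a,s)$ with Jacobian at most $Ct^p$.*

*(iii) On the cell, $X(a,s)=\log(t/v)+\tilde X(\tilde a,\tilde s)$. Here $v$ is a constant of the cell, $s\asymp v$ and $ct^p\le v\le Ct$. The function $\tilde X$ is the transform of a function to which Lemma 3 applies on this box, with uniform constants, also for smooth models.*

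*Proof. Comparison of caps.* Let $x_a$ minimize $(a,1)\cdot x$ over $D$. Put

$$y_a(x)=(a,1)\cdot(x-x_a),\qquad\mathcal C(a,t)=\{x\in D:y_a(x)\le t\}.$$

By convexity,

$$\mathcal C(a,\lambda t)-x_a\subset\lambda\big(\mathcal C(a,t)-x_a\big),\qquad\lambda\ge1.\tag{6}$$

Fix $t$, and let $w_a(b)$ be the oscillation of $b\cdot x'$ on $\mathcal C(a,t)$. If $w_a(b)\le t/4$, then (6) gives

$$|b\cdot(x-x_a)'|\le\tfrac14\max(t,y_a(x)),\qquad x\in D.\tag{7}$$

The minimum of $y_a+b\cdot(x-x_a)'$ then lies in $[-t/4,0]$, so $|y_{a+b}-y_a|\le\frac12\max(t,y_a)$. Hence $\mathcal C(a,t)\subset\mathcal C(a+b,2t)$ and $\mathcal C(a+b,t)\subset\mathcal C(a,2t)$. By (6), the two caps of depth $t$ have widths within a factor $2$ and volumes within a factor $2^p$.

*Covering the directions.* Define

$$\|b\|_a=w_a(b)/t+|b|/\sqrt t,\qquad B_a(\rho)=\{a+b:\|b\|_a\le\rho\}.$$

On $B_a(1/4)$ these norms are within a factor $2$ of $\|\cdot\|_a$. Choose a maximal set of centers $a_i\in[-1,1]^d$ with disjoint balls $B_{a_i}(1/20)$. For any $a\in[-1,1]^d$, the ball $B_a(1/20)$ meets one of them, and then $\|a-a_i\|_{a_i}\le4/20+1/20$. So the balls $B_{a_i}(1/4)$ cover $[-1,1]^d$.

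Let $\Sigma(a)$ be the covariance of $x'$ under the density proportional to $e^{-y_a/t}$ on $D$. By (6), this density is at least $c/|\mathcal C(a,t)|$ on the cap, and $y_a/t$ has a bounded second moment. It follows that $b^\top\Sigma(a)b\asymp w_a(b)^2$. For the lower bound, use the copies of the cap shrunk by $1/4$ towards the two extreme points of $b\cdot x'$. Therefore

$$|B_a(1/20)|\asymp t^{d/2}\det(I+\Sigma(a)/t)^{-1/2}.$$

The matrix $I+\Sigma/t$ is the Hessian of the strictly convex function

$$a\mapsto|a|^2/2+t\log\int_De^{-(a,1)\cdot x/t}dx.$$

Its gradient is injective and is bounded on $[-2,2]^d$ uniformly in $t$. Thus $\int\det(I+\Sigma/t)\,da\le C$, and so $\int\det(I+\Sigma/t)^{1/2}da\le C$. Each of the disjoint balls contributes at least $ct^{d/2}$ to the last integral. There are therefore at most $Ct^{-d/2}$ centers.

*The cells.* Put $v_i=|\mathcal C(a_i,t)|$, $c_2=2^{-p-1}/M$ and $c_1=2^{-3p}c_2$. The cells are

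$$B_{a_i}(1/4)\times[c_1v_i,c_2v_i].$$

Each cap contains a ball of radius $ct$, so $ct^p\le v_i\le Ct$. For fixed $a$, choose a ball containing it at each level. The corresponding volumes tend to zero, and consecutive ones have ratio at least $2^{-3p}$. The cells therefore cover $(0,s_0]$ above $a$, for a fixed $s_0>0$.

For $a=a_i+b\in B_{a_i}(1/4)$, inequality (7) shows that

$$\mathcal C(a_i,t/2)\subset D\cap\{y_{a_i}+b\cdot(x-x_{a_i})'\le3t/4\}\subset\mathcal C(a_i,t).$$

The middle set has mass at least $2c_2v_i$. On the cell, $X$ can thus be computed from the restriction of $f$ to $\mathcal C(a_i,t)$.

*Rescaling.* Put $A=C_0t\,\Sigma(a_i)^{-1/2}$, with a constant $C_0$ large enough that $B_{a_i}(1/4)\subset a_i+A[-1,1]^d$. Set

$$a=a_i+A\tilde a,\qquad s=v_i\tilde s,\qquad\tilde x=t^{-1}\big(A(x-x_{a_i})',\,y_{a_i}(x)\big).$$

The image $\tilde D$ of the cap contains the origin and has height at most one. Its horizontal widths are of order one, and it has a vertical chord of length at least $c$. Hence it is uniformly bounded, all its widths are at least $c'$, and it contains a ball of fixed radius.

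The map $\tilde x\mapsto x$ is affine and uniformly Lipschitz. Thus $\tilde f(\tilde x)=f(x)/|\tilde D|$ satisfies the required bounds, and its mass is at least $1/M\ge2c_2$. Since $(a,1)\cdot x=t(\tilde a,1)\cdot\tilde x$ up to a term free of $x$, we obtain (iii). The Jacobian in (ii) is $v_i\det A=t^p|\tilde D|$. ∎

Add the cell $[-1,1]^d\times[s_0,1/2]$, to which Lemma 3 applies directly, and assign it $t=v=1$. Make the cells disjoint by passing to subsets. Since $|\tilde X|\le C$, we have $|X|\le C(1+|\log s|)$ for $s\le1/2$, and any two transforms differ by a uniformly bounded function. This proves the claims in Section 2.1.

*Proof of Theorem 1.* Fix $\beta$ with $d/(2p)<\beta<1/2$, and put $\delta_t=\delta t^{-\beta}$. On a cell with $\delta_t\le1$, approximate $\tilde X$ by piecewise polynomials of degree less than $m$ on a grid of mesh comparable to $\delta_t$. This space has dimension at most $C\delta_t^{-p}$, and it approximates $H^m$ functions with error $C\delta_t^m\|\cdot\|_{H^m}$. By Lemma 3, the squared error for $\tilde X$ is at most $C\delta_t^{p+1}$. If $\delta_t>1$, the zero function achieves the same bound.

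Take the direct sum of these spaces, translated by the function equal to $\log(t/v)$ on each cell. Its dimension is at most

$$C\sum_tt^{-d/2}\delta_t^{-p}=C\delta^{-p}\sum_tt^{\beta p-d/2}\le C\delta^{-p}.$$

Its squared error is at most

$$C\sum_tt^{-d/2}t^p\delta_t^{p+1}=C\delta^{p+1}\sum_tt^{(p+1)(1/2-\beta)}\le C\delta^{p+1}.$$

Taking $\delta=CK^{-1/p}$ proves the first assertion.

For a smooth model, let $\Pi$ be the orthogonal projection in $L^2(U)$ onto piecewise polynomials of degree less than $m$ and mesh $\delta$. It preserves constants, so Lemmas 3 and 4 give

$$\mathbb E\|X-\Pi X\|_2^2\le C\delta^{p+1}\sum_tt^{p-d/2}\le C\delta^{p+1}.$$

The process $\Pi X$ takes values in a fixed space of dimension at most $C\delta^{-q}$. Hence $T_K\le CK^{-(p+1)/q}$, in addition to the first bound. ∎

### A.2 Proof of Theorem 2

The scores are centered and uncorrelated. Thus, for a linear map $L$ into a Hilbert space,

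$$\mathbb E\|LX_K\|^2+\mathbb E\|L(X-X_K)\|^2=\mathbb E\|LX\|^2.\tag{8}$$

This also applies to differentiation in a single slice, because $X_K(\theta,s)$ is the projection of $X(\theta,s)$ in $L^2(P)$ onto the span of the constant and the first $K$ scores.

**Lemma 5.** *Let $Z$ be a random element of the target space of $L$. Suppose that, for some $\sigma,r>0$ and all deterministic $\phi$,*

$$\mathbb E\|LX\|^2\le C\delta^{2\sigma},\qquad\mathbb E\langle LX,Z\rangle\ge c\delta^{\sigma+1/2},\qquad\mathbb E\langle Z,\phi\rangle^2\le C\delta^{r+1}\|\phi\|^2.\tag{9}$$

*If $K\delta^r$ is sufficiently small in terms of $c$ and $C$, then $\mathbb E\langle L(X-X_K),Z\rangle\ge\frac c2\delta^{\sigma+1/2}$.*

*Proof.* The element $LX_K$ lies in a fixed linear space of dimension at most $K+1$. The projection of $Z$ onto that space has second moment at most $C(K+1)\delta^{r+1}$. By (8) and the Cauchy–Schwarz inequality,

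$$|\mathbb E\langle LX_K,Z\rangle|\le C\delta^{\sigma+1/2}\big((K+1)\delta^r\big)^{1/2}.\qquad∎$$

The last condition in (9) follows from the classical almost orthogonality argument [11].

**Lemma 6.** *Let $S(u,a)$ be smooth, and suppose that $\nabla_uS,\partial_{a_1}\nabla_uS,\dots,\partial_{a_{r-1}}\nabla_uS$ are linearly independent at $(u_0,a_0)$. Let $\psi\in C_c^\infty(\mathbb R)$ have vanishing moments of orders less than $r$. For a sufficiently small cube $A$ about $a_0$ and a smooth cutoff $\chi$ supported sufficiently near $u_0$,*

$$\int\chi(u)^2\Big|\int_A\int\psi\Big(\frac{s-S(u,a)}\delta\Big)\phi(a,s)\,ds\,da\Big|^2du\le C\delta^{r+1}\|\phi\|_2^2.$$

*Proof.* By Cauchy–Schwarz, we may fix all coordinates of $a$ other than the first $r-1$. The inner integral equals $\iint e^{i\omega S(u,a)}F(a,\omega)\,d\omega\,da$, where

$$F(a,\omega)=(2\pi)^{-1}\delta\,\hat\psi(-\delta\omega)\hat\phi(a,\omega).$$

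Put $\rho=|\omega-\omega'|+(|\omega|+|\omega'|)|a-a'|$. The $u$-gradient of $\omega S(u,a)-\omega'S(u,a')$ is the image of $(\omega-\omega',\omega(a-a'))$ under a matrix close to one of full column rank. Its norm is therefore at least $c\rho$. Higher $u$-derivatives are $O(\rho)$. Integration by parts gives

$$\Big|\int\chi^2e^{i(\omega S(u,a)-\omega'S(u,a'))}du\Big|\le C(1+\rho)^{-r-1}.$$

The right side is symmetric, and its integral over $(a',\omega')$ is at most $C(1+|\omega|)^{1-r}$. Expand the square and use $2|FF'|\le|F|^2+|F'|^2$. The quantity in the lemma is then at most $C\iint|F|^2(1+|\omega|)^{1-r}$. Finally, $|\hat\psi(y)|^2\le C|y|^{r-1}$. ∎

Write $\Delta_\delta w(s)=w(s+\delta)+w(s-\delta)-2w(s)$. We use the elementary fact that a continuous function which is not a polynomial has nonzero integral against some $\psi\in C_c^\infty$ with vanishing moments of orders less than $p$.

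*Proof of Theorem 2.* The upper bound is Theorem 1. For the lower bound, take $a$ in a small cube $A$ about $(1/2,0,\dots,0)$. The hyperplane at height $z_0=1-|a|$ touches the upper rim of the cylinder. Put $S(u,a)=G(a,z_0)$.

*The singularity.* Near $z_0$ we have $g=g_1-g_2$, where

$$g_1(z)=\int_{B^d}f_u(y,z-a\cdot y)\,dy$$

is smooth and positive, and $g_2$ is the same integral over $\{a\cdot y<z-1\}$. That set is a cap of $B^d$ of height $(z-z_0)_+/|a|$. Hence $g_2=(b_1+o(1))(z-z_0)_+^{p/2}$, with $c\le b_1\le C$.

Let $Q_1$ invert the primitive of $g_1$ that equals $S$ at $z_0$. Then $Q-Q_1=O(|s-S|^{p/2+1})$. Uniformly in $(u,a)$,

$$X(a,s)=-\log g_1(Q_1(s))+b_2(s-S)_+^{p/2}+o(|s-S|^{p/2}),\tag{10}$$

where $b_2=b_1g_1(z_0)^{-1-p/2}\ge c$. The first term is smooth.

*Its motion.* The part of $D$ above the hyperplane has thickness $|a|+a\cdot y$ over $y\in B^d$. The uniform law on $B^d$ has covariance $I/(p+1)$. It follows that $\nabla_uS$ consists of the first $q$ coordinates of

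$$v(a)=-\frac12\Big(\frac a{p+1},\ |a|-\frac{p+2}{2(p+1)}|a|^2\Big).$$

The vector $v-\sum_ia_i\partial_iv$ is a nonzero multiple of the last coordinate vector. Hence $v,\partial_1v,\dots,\partial_dv$ span $\mathbb R^p$. Since $\nabla_uS\ne0$, Lemma 6 applies with $r=q$ at $u_0=0$, after relabeling the coordinates of $a$.

*Testing.* Let $J\Subset(0,1)$ contain all values of $S$ in its interior. Let $L=(\Delta_\delta)^m$, with values in $L^2(A\times J)$. Lemma 3, on a slightly larger interval, gives $\mathbb E\|LX\|^2\le C\delta^{p+1}$.

The function $(\Delta_1)^ms_+^{p/2}$ vanishes on a half-line but not identically. Choose $\psi$, with vanishing moments of orders less than $p$, whose integral against it is one. Put $Z=\chi(u)\psi((s-S)/\delta)$, where $\chi\ge0$ is a nonzero cutoff as in Lemma 6. By (10), $\mathbb E\langle LX,Z\rangle\ge c\delta^{p/2+1}$ for small $\delta$.

Thus (9) holds with $\sigma=\gamma$ and $r=q$. Take $\delta=c_0K^{-1/q}$ with $c_0$ small. Since $\|L\|\le C$ and $\|Z\|\le C\delta^{1/2}$, Lemma 5 yields $T_K\ge c\delta^{p+1}$. ∎

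### A.3 Proof of Theorem 3

*The singularity.* Let $E$ be the ridge in the assumption. Work on a small closed arc $A$ about a regular angle $\alpha_0$ on which the assumption holds. Let $\Theta_\delta$ consist of the directions

$$\theta=\sqrt{1-|b|^2}\,n(\alpha)+b,\qquad\alpha\in A,\quad b\text{ parallel to }E,\quad|b|\le\varepsilon\delta,$$

where $\varepsilon$ is a small constant. For $p=2$ we have $b=0$. Give $\Theta_\delta$ the probability measure that is uniform in $(\alpha,b)$. Surface measure is comparable to $\delta^{p-2}$ times this measure. Let $\bar{\mathbb E}$ average over both $f$ and $\theta$.

Choose intervals $J_1\Subset J_2\Subset J_3\Subset(0,1)$ so that all possible values of $S(\alpha)$ lie in a compact subset of the interior of $J_1$.

No facet is orthogonal to $n(\alpha_0)$, so Lemma 1 holds on all of $\mathbb R$ with bounded coefficients. Thus $g''$ has bounded total variation and $g'$ is bounded. At $\theta=n(\alpha_0)$,

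$$c_E=\cot(\alpha_2-\alpha_0)-\cot(\alpha_1-\alpha_0)\ne0.$$

Every other ridge is either not orthogonal to $n(\alpha_0)$, and then has a bounded projected density, or lies at a different height. Near the height of $E$, therefore, $g''$ is the image of $c_Ef\,\mathcal H^{p-2}|_E$ plus a bounded function.

On $Q(J_3)$ we have $g\ge c$. Differentiating $X'=-(g'/g^2)\circ Q$ gives, as measures,

$$X''=-G_\#(g^{-2}g'')+2\big((g')^2/g^4\big)\circ Q\,ds,$$

where $G_\#$ denotes the image under $G$. Also $|G(\theta,\theta\cdot x)-S(\alpha)|\le C|b|$ for $x\in E$. Uniformly in $f$ and $\theta\in\Theta_\delta$, we obtain two facts:

- On $J_3$, the function $X'$ is bounded and $X''$ has bounded total variation.
- In a neighborhood of $S(\alpha)$ of fixed size, $X''=\pm\mu+O(1)\,ds$. The sign is fixed, and $\mu\ge0$ has mass at least $c$ and is supported within $C\varepsilon\delta$ of $S(\alpha)$.

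*Testing.* Put $\Lambda(s)=(1-|s|)_+$. Since $\Delta_tX=t\Lambda(\cdot/t)*X''$, for small $t$ we have

$$\|\Delta_tX(\theta,\cdot)\|_{L^2(J_2)}\le Ct^{3/2}.\tag{11}$$

Let $L=\Delta_\delta$, with values in $L^2(\Theta_\delta\times J_1)$. Choose $\psi$ with vanishing moments of orders less than $p$ and $\int\psi\Lambda=1$. Put $Z=\pm\chi\,\psi((s-S(\alpha))/\delta)$. Here $\chi=1_{\mathcal E}$ if $r=1$, and $\chi$ is a nonzero nonnegative cutoff from Lemma 6 if $r=2$.

The function $\Gamma=\psi*\Lambda$ is continuous and compactly supported, with $\Gamma(0)=1$. For small $\varepsilon$, each slice satisfies

$$\int\Delta_\delta X\,Z\,ds=\pm\chi\,\delta^2\int\Gamma\Big(\frac{s-S(\alpha)}\delta\Big)X''(ds)\ge\chi\,(c\delta^2-C\delta^3).$$

With (11), this gives the first two conditions of (9) for $\sigma=3/2$.

For the third, we may average $\phi$ over $b$, because $Z$ does not depend on $b$. If $r=2$, apply Lemma 6. If $r=1$, Cauchy–Schwarz and (R1) give

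$$\mathbb E\langle Z,\phi\rangle^2\le C\delta\iint\phi^2\,P(\mathcal E,\ |S(\alpha)-s|\le C\delta)\,ds\,d\alpha\le C\delta^2\|\phi\|^2.$$

Take $\delta=c_0K^{-1/r}$ with $c_0$ small, and put $R=\|\Delta_\delta(X-X_K)(\theta,\cdot)\|_{L^2(J_1)}$. Each slice of $Z$ has norm at most $C\delta^{1/2}$. Lemma 5, (8) and (11) now give

$$\bar{\mathbb E}R\ge c\delta^{3/2},\qquad\bar{\mathbb E}R^2\le C\delta^3.\tag{12}$$

Hence $T_K\ge c\delta^{p-2}\,\bar{\mathbb E}R^2\ge c\delta^{p+1}$.

*The Wasserstein error.* Put $H=Q_K-Q$ and $e=\|H(\theta,\cdot)\|_2$. It suffices to prove $\bar{\mathbb E}e^2\ge c\delta^5$, so we may assume that $\bar{\mathbb E}e^2$ is below a small fixed constant.

In each slice, $Y=\log\partial_sQ_K$ differs from $X_K$ by a constant. By (8), $\bar{\mathbb E}\|Y'\|_{L^2(J_3)}^2\le C$. If $|Y-X|\ge1$ throughout $J_3$, then $H'$ has a fixed sign and $|H'|\ge c$ there. In that case $e>e_0$ for a constant $e_0>0$. Define

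$$\mathcal G=\{\|Y'\|_{L^2(J_3)}\le N,\ e\le e_0\}.$$

For a large constant $N$, Markov's inequality makes the complement of $\mathcal G$ so unlikely that (12) gives $\bar{\mathbb E}1_{\mathcal G}R\ge c\delta^{3/2}$.

On $\mathcal G$ we have $|Y|\le C$ on $J_3$. Since $H'=e^Y-e^X$, it follows that $R\le C\|H'\|_{L^2(J_2)}$. On $J_2$, first differences of $Y$ with step $t$ are at most $Nt^{1/2}$ uniformly and at most $Nt$ in $L^2$. Taylor's formula therefore gives

$$\|\Delta_te^Y\|_{L^2(J_2)}\le C\|\Delta_tY\|_{L^2(J_2)}+Ct^{3/2}.$$

The same holds for $X$. By (8) and (11), $\bar{\mathbb E}1_{\mathcal G}\|\Delta_tH'\|_{L^2(J_2)}\le Ct^{3/2}$. Now use the identity

$$H'(s)=\frac{H(s+\eta)-H(s-\eta)}{2\eta}-\frac1{2\eta}\int_0^\eta\Delta_tH'(s)\,dt.$$

It yields

$$c\delta^{3/2}\le C\eta^{-1}(\bar{\mathbb E}e^2)^{1/2}+C\eta^{3/2}.$$

Taking $\eta$ to be a small multiple of $\delta$ gives $\bar{\mathbb E}e^2\ge c\delta^5$. Hence $\mathcal W_K\ge c\delta^{p+3}$. ∎

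### A.4 Proof of Corollary 1

Theorems 1 and 3 give $T_K\asymp K^{-\beta}$, with $\beta=p+1$ in (a) and $\beta=(p+1)/2$ in (b). By monotonicity of the eigenvalues, for a large fixed integer $N$,

$$K\lambda_{2K}\le T_K,\qquad NK\lambda_K\ge T_K-T_{NK}\ge cK^{-\beta}.$$

Thus $\lambda_k\asymp k^{-\beta-1}$. The two factors in (1) have orders $K^{\beta+2}$ and $K^{-\beta}$. ∎

### A.5 Proof of Proposition 1

(a) Work in a rescaled cell from Lemma 4, or in the added central cell, and fix the direction. The masses at which the line passes through a vertex do not depend on $u$. So, except for finitely many $s$, the quantile stays between the same two vertex heights as $u$ varies.

Between these heights, the endpoints of the chord are affine in $z$, with bounded slopes by (2). Every $(u,z)$-derivative of $G$ is therefore bounded, uniformly over cells, and $g\ge c$. Implicit differentiation gives $|\partial_u^\beta X|\le C_\beta$ almost everywhere, for all $|\beta|\ge1$. Piecewise polynomial approximation in $u$, of arbitrarily high degree, proves the claim.

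(b) Take the unit ball and write $z=-\cos\varphi$. Then

$$g=(\sin\varphi)^{p-1}\,b(u,\theta,\varphi),\qquad b=\int_{y\perp\theta,\ |y|\le1}f_u(-\theta\cos\varphi+y\sin\varphi)\,dy.$$

The function $b$ is positive and real analytic on $U\times\Theta\times[0,\pi]$. Near $0$, the function $G$ is $\varphi^{p+1}$ times a positive analytic function. The same holds for $1-G$ in terms of $\pi-\varphi$.

Fix $u_0$. Taking $(p+1)$-st roots at the endpoints shows that $G(u,\theta,\varphi)=G(u_0,\theta,\varphi_0)$ defines an analytic function $\varphi(u,\theta,\varphi_0)$, with $\partial\varphi/\partial\varphi_0>0$ on $[0,\pi]$. At $s=G(u_0,\theta,\varphi_0)$,

$$\Psi(f_u)-\Psi(f_{u_0})=-(p-1)\log\frac{\sin\varphi}{\sin\varphi_0}-\log\frac{b(u,\theta,\varphi)}{b(u_0,\theta,\varphi_0)}.$$

The right side is analytic on a compact set. It therefore extends in $u$, with a uniform bound, to a fixed complex neighborhood of $U$. Polynomials of degree $n$ in each coordinate of $u$ approximate it with error $Ce^{-cn}$, using $(n+1)^q$ coefficients. ∎

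### A.6 Proof of Corollary 2

By Corollary 1 and Theorem 3, it suffices to verify (R2). This can be done within the normal subfamily. Use the lines through the corner $(-2,-2)$ with slope $t\in(0,1)$, all of which are regular, and let $S$ be the mass below the line.

Differentiating $f$ in a nonzero direction of $B$ gives $Pf$. Here $P$ is a nonzero quadratic form minus its mean under $f$. The corresponding derivative of $\partial_tS$ is the entire function

$$I(t)=\int_0^4(Pf)(\rho-2,\rho t-2)\,\rho\,d\rho.$$

We show that $I$ is not identically zero.

If $P(2,\cdot)$ vanished identically, $P$ would be a nonzero multiple of $x_1^2-4$, which cannot have mean zero on the square. Let $P(2,\cdot)$ have degree $n$ and leading coefficient $\ell\ne0$.

Set $t=i\tau$ and $\rho=4-y/\tau^2$, and let $\tau\to\infty$. The ratio

$$f(\rho-2,i\rho\tau-2)/f(2,4i\tau-2)$$

tends to $e^{-4B_{22}y}$, and its modulus is at most $Ce^{-2B_{22}y}$. Moreover, $P(\rho-2,i\rho\tau-2)/(4i\tau)^n$ tends to $\ell$ and is $O(1+y)$. By dominated convergence,

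$$\frac{\tau^2I(i\tau)}{(4i\tau)^nf(2,4i\tau-2)}\longrightarrow\frac\ell{B_{22}}\ne0.$$

The three components of $\nabla_BS$ are therefore linearly independent analytic functions of $t$. The Wronskian of any two of them is nonzero somewhere in $(0,1)$, which is (R2). ∎
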